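# The Value of Exploration in Finite-Action Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a decision maker can gain by exploring in linear contextual bandits with stochastic contexts, with and without batch constraints. For Gaussian contexts, Han et al. (2020) showed that pure exploitation attains the minimax rate $\sqrt{dT}$ up to logarithmic factors when $T\ge d^2$. We prove that in this regime pure exploitation matches *every* algorithm, under *every* prior, up to an additive $\tilde O(\sqrt T)$ term that does not depend on the dimension. The order $\sqrt T$ cannot be improved. Consequently, every algorithm is matched at all parameter values simultaneously by a mixture of pure-exploitation algorithms. The theorem also covers non-Gaussian contexts that are dependent across actions.

The proof identifies the optimal regret, up to the same additive term, with the value of a passive Gaussian estimation problem. This reduction holds for every parameter set. For the unit ball, it gives the exact asymptotic minimax regret in closed form, both online and for every fixed number of batches.

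## 1 Introduction

A decision maker who personalizes treatments or recommendations must decide whether to give some individuals an apparently inferior option in order to learn. Such exploration is costly in marketing and hard to justify in medicine. The alternative is pure exploitation, which gives each individual the option that currently looks best and relies on variation across individuals to supply information.

Han et al. (2020) studied this choice under batch constraints. With independent Gaussian contexts and $M$ batches, they showed that pure exploitation attains the minimax regret over the unit ball,
$$\sqrt{dT\log K}\,(T/d^2)^{\frac1{2(2^M-1)}},$$
up to polylogarithmic factors.

A worst-case rate does not say how much is lost by never exploring. Exploration might still halve the regret. It might help more when the decision maker has structural knowledge, since a few well-chosen measurements could then determine many coordinates of the parameter. This paper determines the largest possible gain from exploration over all forms of prior knowledge.

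### 1.1 Related Prior Work

Bastani et al. (2021), Kannan et al. (2018), Kim and Oh (2024), and Ren and Zhou (2024) bound the regret of greedy algorithms under diversity conditions on the contexts. Ruan et al. (2021) and Zhang et al. (2021) obtain near-optimal batched rates for arbitrary context distributions by exploring. These results concern the order of the regret.

Two works are closest to ours. Raghavan et al. (2023) compare a batched Bayesian greedy algorithm with an arbitrary competitor under perturbed contexts. They spend a whole batch, of at least $d$ units, to simulate one round of the competitor, so their comparison is multiplicative. Singhvi et al. (2026) compute the limiting Bayes regret in a Gaussian model with an isotropic Gaussian prior and $T$ proportional to $d$, and show that greedy selection attains it. They also give a minimax lower bound, without a matching frequentist upper bound. Our results concern longer horizons and hold uniformly over priors.

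### 1.2 Our Contributions

First, we show that exploration is worth at most $\tilde O(\sqrt T+d)$ (Theorem 1). When $T\ge d^2$, this is the regret of a one-dimensional problem, whereas the regret itself can be of order $\sqrt{dT}$. We also exhibit a prior for which exploration gains $\Omega(\sqrt T)$.

Second, we show that the Bayes and minimax regrets equal those of a passive problem, in which the parameter is observed in Gaussian white noise, up to the same term. No condition is placed on the shape of the prior or of the parameter set.

Third, we extend the comparison to every batch grid (Theorem 2). We then determine the minimax regret in the isotropic model of Han et al. up to a factor $1+o(1)$, together with an optimal grid (Theorem 3).

The main tool is a dimension-free bound on the value of adaptively chosen side observations (Lemma 1). Its first step is in the spirit of the relation between information and estimation error (Duncan, 1970; Guo et al., 2005). We also use the reward simulation idea of Raghavan et al. (2023) and the predictable debiasing weights of Deshpande et al. (2018).

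## 2 Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $A_+$ for the positive part of a symmetric matrix $A$. Let $\|X\|_{\psi_p}=\inf\{c>0:\mathbb E e^{|X/c|^p}\le2\}$. The standard Gaussian density and distribution function are $\gamma$ and $\Phi$, and $C_K$ is the expected maximum of $K$ independent standard Gaussians.

The letters $C,c$ denote positive numerical constants unless specified otherwise. The letter $L$ denotes a quantity bounded by $C(\sigma\log(KT))^C$, with $\sigma$ as in Assumption 1. Their values may change between lines. Throughout, $K,T\ge2$.

### 2.2 Decision Procedure and Reward Structures

At time $t\in[T]$ the decision maker sees contexts $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, which form an independent copy of a random tuple $(X_1,\dots,X_K)$. She selects an action $a_t$. Writing $x_t=x_{t,a_t}$, her reward is
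$$r_t=x_t^\top\theta+\xi_t,$$
where the $\xi_t$ are independent $\mathcal N(0,1)$ variables.

All $X_a$ have the same second-moment matrix $\Sigma\succ0$, and $\theta^\top\Sigma\theta\le1$. After a linear change of coordinates, we may and do assume that $\Sigma=I$ and $\|\theta\|\le1$. In particular, the condition number of $\Sigma$ plays no role.

Let $a(u)$ be the smallest index maximizing $X_a^\top u$, and define
$$\bar x(u)=\mathbb E X_{a(u)},\qquad V(\theta)=\mathbb E\max_aX_a^\top\theta=\max_u\theta^\top\bar x(u).$$

**Assumption 1.** For some $\sigma\ge1$:

1. *Concentration.* $\|X_a^\top BX_a-\mathsf{Tr}B\|_{\psi_1}\le\sigma\|B\|_F$ for all $a$ and all symmetric $B$.
2. *Diversity.* $\mathbb E[X_{a(u)}X_{a(u)}^\top]\succeq I/\sigma$ for all $u$.
3. *Margin.* $V(\theta)-\theta^\top\bar x(u)\le\sigma\big(\|\theta-u\|^2/\|\theta\|+T^{-1/2}\big)$ for all $u$ and $\theta\ne0$ in the unit ball.

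The last two conditions are versions of the usual hypotheses for greedy algorithms (Bastani et al., 2021). The first is the Hanson–Wright property, which holds for independent centered sub-Gaussian coordinates (Rudelson and Vershynin, 2013).

Appendix A verifies Assumption 1 for independent Gaussian contexts with $\sigma=O(\sqrt{\log K})$. It also shows that concentration and bounded marginal densities suffice, with $\sigma=\tilde O(K^2)$, without independence across actions.

### 2.3 Sequential Batch Learning and Pure Exploitation

An algorithm consists of a deterministic grid $\mathcal T$, with $0=t_0<\dots<t_M=T$, and a possibly randomized policy. In batch $m$ it may use all contexts seen so far, but only the rewards up to time $t_{m-1}$. The case $M=T$ is online learning.

Let $\mathcal H_t$ be generated by the algorithm's random seed and the contexts, actions and rewards of the first $t$ units. Define
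$$G_t=\mathbb E[x_tx_t^\top\mid\mathcal H_{t-1}].$$
This is a function of the history that does not involve $\theta$.

For a prior $\Pi$ on the unit ball, the *pure-exploitation algorithm* $\mathsf{PE}(\Pi,\mathcal T)$ selects
$$a_t=\arg\max_a\,x_{t,a}^\top\,\mathbb E_\Pi[\theta\mid\mathcal H_{t_{m-1}}],\qquad t_{m-1}<t\le t_m,$$
with ties broken by smallest index. It needs no knowledge of the context distribution. We omit $\mathcal T$ in the online case. A *pure-exploitation mixture* draws $\Pi$ once, before the first unit, from a finite list and then runs $\mathsf{PE}(\Pi,\mathcal T)$.

### 2.4 Performance Metric: Regret

The expected regret is
$$R(\mathsf{Alg},\theta)=\mathbb E\sum_{t=1}^T\Big(\max_ax_{t,a}^\top\theta-x_t^\top\theta\Big),$$
and $R(\mathsf{Alg},\Pi)$ is its average over $\theta\sim\Pi$.

Our benchmark is a passive observer who sees $Y_t=\theta+Z/\sqrt t$ with $Z\sim\mathcal N(0,I)$, and sees nothing when $t=0$. Define
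$$w_\Pi(t)=\mathbb E\big[V(\theta)-V(\mathbb E[\theta\mid Y_t])\big],\qquad W_T(\Pi)=\sum_{t=0}^{T-1}w_\Pi(t).$$
This observer's actions have no effect on what she learns.

### 2.5 Intuition of Technical Results

Choosing one of $K$ contexts changes the design very little: every policy satisfies $\|G_t-I\|_F\le L$. A policy can double the information in a few directions, or raise it slightly in many. Its data therefore resemble white noise together with a side channel of bounded Frobenius norm.

The difficulty is that the side channel is steered adaptively and the prior is arbitrary. Its few directions might reveal the rest of $\theta$. However, if the side channel moves the posterior mean far, then it helps to predict future white-noise observations, and the total improvement in prediction is limited by the information the channel carries.

We show that along a typical sample path this information is at most about $\sqrt T\|\mu_t\|$, where $\mu_t$ is the *current* posterior mean. By the margin condition, moving that mean by $\delta$ is worth only $\|\delta\|^2/\|\mu_t\|$. The two factors of $\|\mu_t\|$ cancel, leaving $\sqrt T$.

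## 3 Learning without Batch Constraints

### 3.1 Main Results

**Theorem 1.** Suppose Assumption 1 holds.

1. For every prior $\Pi$ and every algorithm $\mathsf{Alg}$,
$$R(\mathsf{PE}(\Pi),\Pi)-L(\sqrt T+d)\;\le\;W_T(\Pi)\;\le\;R(\mathsf{Alg},\Pi)+L(\sqrt T+d).$$
2. For every algorithm $\mathsf{Alg}$, there is a pure-exploitation mixture $\mathsf{Alg}'$ such that
$$R(\mathsf{Alg}',\theta)\le R(\mathsf{Alg},\theta)+L(\sqrt T+d)\qquad\text{for all }\|\theta\|\le1.$$
3. Conversely, consider $K=2$ independent Gaussian contexts, any $d$, and $T\ge C$. There are a prior $\Pi$ and an algorithm $\mathsf{Alg}$ such that
$$R(\mathsf{Alg}',\Pi)\ge R(\mathsf{Alg},\Pi)+c\sqrt T$$
for every pure-exploitation mixture $\mathsf{Alg}'$.

The competitor in Statements 1 and 2 may know the prior, the horizon and the context distribution.

**Corollary 1.** For every nonempty closed subset $\Theta$ of the unit ball,
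$$\Big|\inf_{\mathsf{Alg}}\sup_{\theta\in\Theta}R(\mathsf{Alg},\theta)-\sup_{\Pi\text{ on }\Theta}W_T(\Pi)\Big|\le L(\sqrt T+d).$$
The same holds with the infimum restricted to pure-exploitation mixtures.

### 3.2 Regret Analysis for Upper Bound

Fix $\Pi$ and write $w=w_\Pi$. The *learning curve* of an algorithm is
$$\rho_t=\mathbb E\big[V(\theta)-V(\mathbb E[\theta\mid\mathcal H_t])\big].$$
Since $V$ is convex, both $\rho_t$ and $w(t)$ are nonnegative and nonincreasing. Contexts and actions within a batch do not change the posterior. Hence
$$R(\mathsf{Alg},\Pi)\ge\sum_{m=1}^M(t_m-t_{m-1})\rho_{t_{m-1}},\quad\text{with equality for }\mathsf{PE}(\Pi,\mathcal T).\tag{1}$$

**Proposition 1.** Let $1\le n\le T$.

1. Every algorithm satisfies $\sum_{t=0}^n(w(t)-\rho_t)_+\le L(\sqrt n+d)$.
2. Every algorithm with $G_t\succeq I/\sigma$ for all $t$ satisfies $\sum_{t=0}^n(\rho_t-w(t))_+\le L(\sqrt n+d)$.

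Statement 2 covers pure exploitation, by the diversity condition, and also uniform random assignment. Thus greedy treatment, a randomized trial and the best adaptive design have essentially the same learning curve.

Proposition 1 is proved in Appendix B, using the following setting. Let $\theta\sim\Pi$.

- A *main experiment* produces outcomes $o_0,o_1,\dots$, where $o_0$ is independent of $\theta$. Given $\theta$ and all earlier observations, $o_s$ has a density $p_s(o_s\mid\theta,o_{<s})$ with respect to a measure depending only on $o_{<s}$.
- A *side channel* produces $z_s=Q_s^{1/2}\theta+\zeta_s$, with fresh noise $\zeta_s\sim\mathcal N(0,I)$. The matrix $Q_s\succeq0$ is any function of $(o_{<s},z_{<s})$.

The posterior means without and with the side channel are
$$\hat\theta_t=\mathbb E[\theta\mid o_{\le t}],\qquad\mu_t=\mathbb E[\theta\mid o_{\le t},z_{\le t}].$$

**Lemma 1.** Let $\nu\ge1$ and $n\ge2$, and suppose $\|Q_s\|_F\le\nu$ for all $s$. Suppose there are statistics $y_s=y_s(o_{\le s})$ such that, conditionally on $\theta$ and the past,
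$$\mathbb E y_s=\theta,\qquad\big\|\|By_s\|\big\|_{\psi_1}\le\nu\|B\|_F\quad\text{for every matrix }B.$$
Then
$$\sum_{t=0}^n\mathbb E\,\frac{\|\mu_t-\hat\theta_t\|^2}{\|\mu_t\|+n^{-1/2}}\le C\nu^5\sqrt n\,\log^3n.$$

The bound depends on neither $d$ nor $\Pi$. Its proof is in Appendix C.

*Proof of Theorem 1, Statements 1–2, and Corollary 1.* Statement 1 follows from (1) and Proposition 1, viewing any algorithm as an online one.

For Statement 2, apply the minimax lemma (Lemma 3 in Appendix A) with $f(\theta)=R(\mathsf{Alg},\theta)+L(\sqrt T+d)$. For the upper bound in Corollary 1, apply it with the constant $f=\sup_\Pi W_T(\Pi)+L(\sqrt T+d)$. The lower bound holds because worst-case regret is at least Bayes regret. $\square$

### 3.3 Regret Analysis for Lower Bound

*Proof of Theorem 1, Statement 3.* Let $\Pi$ be uniform on $\pm T^{-1/2}e_1$. Define
$$q_t=\sum_{s\le t}(e_1^\top x_s)^2,\qquad g(v)=2\Phi(\sqrt v)-1.$$

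A context chosen greedily along a unit vector $u$ has density $2\Phi(u^\top x)\gamma(x)$, whose even part is $\gamma$. Under pure exploitation, therefore, the variables $(e_1^\top x_s)^2$ are independent $\chi_1^2$ variables. They are independent of $\theta$ and of the standard Gaussians $\operatorname{sign}(e_1^\top x_s)\xi_s$.

The posterior mean of $e_1^\top\theta$ has the sign of $\sum_{s\le t}(e_1^\top x_s)r_s$. Given $\theta$ and $q_t$, this sum is $\mathcal N(q_te_1^\top\theta,q_t)$. So the best expected reward at time $t+1$ is
$$C_2T^{-1/2}\,\mathbb E\,g(q_t/T).\tag{2}$$

Let $\mathsf{Alg}$ choose the action with the larger $|e_1^\top x_{t,a}|$ for the first $\lfloor\epsilon T\rfloor$ units, and exploit under $\Pi$ afterwards. In the first phase its mean reward is zero and $\mathbb E(e_1^\top x_t)^2=1+2/\pi$. In the second phase it earns (2), by the same argument. Set
$$F(\epsilon)=\int_\epsilon^1g(v+2\epsilon/\pi)\,dv.$$
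By the law of large numbers, $\mathsf{Alg}$ earns $C_2\sqrt T(F(\epsilon)+o(1))$ in total. Every pure-exploitation mixture earns at most $C_2\sqrt T(F(0)+o(1))$. Neither estimate depends on $d$. Since $F'(0)=2g(1)/\pi>0$, a small constant $\epsilon$ proves the claim. $\square$

## 4 Learning with Batch Constraints

A learning curve can drop abruptly near a grid point, and then a small lag affects a whole batch. We therefore let pure exploitation end its batches slightly later.

**Theorem 2.** Suppose Assumption 1 holds. Let $\mathsf{Alg}$ use the grid $\mathcal T$, let $\eta\in(0,1]$, and let $\mathcal T'$ consist of the points $t_m'=\min\{\lfloor(1+\eta)t_m\rfloor,T\}$. For every prior $\Pi$,
$$R(\mathsf{PE}(\Pi,\mathcal T'),\Pi)\le(1+\eta)R(\mathsf{Alg},\Pi)+\frac L\eta\Big[1+\sum_{m=2}^M(t_m-t_{m-1})\Big(\frac1{\sqrt{t_{m-1}}}+\frac d{t_{m-1}}\Big)\Big].$$
Moreover, some pure-exploitation mixture on $\mathcal T'$ satisfies the same inequality at every $\|\theta\|\le1$.

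When $t_1\ge d^2$, the sum is at most $2\sum_{m\ge2}(t_m-t_{m-1})/\sqrt{t_{m-1}}$. This is the order of the regret bound for that grid in dimension one.

*Proof.* Let $\rho$ and $\rho'$ be the learning curves of $\mathsf{Alg}$ and $\mathsf{PE}(\Pi,\mathcal T')$. Take $t\ge1$ with $t'=\lfloor(1+\eta)t\rfloor\le T$. The interval $[t,t']$ contains at least $\eta t$ integers. By monotonicity and Proposition 1,
$$\eta t\,(\rho'_{t'}-\rho_t)_+\le\sum_{s=t}^{t'}(\rho'_s-\rho_s)_+\le L(\sqrt t+d).$$
Insert this bound and $\rho_0'=\rho_0$ into (1), for each nonempty batch of $\mathcal T'$. Since $\rho$ is nonincreasing and $t_m'\le(1+\eta)t_m$, summation by parts gives
$$\sum_m(t_m'-t_{m-1}')\rho_{t_{m-1}}\le(1+\eta)\sum_m(t_m-t_{m-1})\rho_{t_{m-1}}\le(1+\eta)R(\mathsf{Alg},\Pi).$$
For the remaining terms, use $t_m'-t_{m-1}'\le3(t_m-t_{m-1})$. The last assertion follows from Lemma 3. $\square$

## 5 Exact Minimax Regret

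We return to the isotropic model of Han et al. The contexts are independent $\mathcal N(0,I/d)$ vectors and $\|\theta\|\le1$. In our coordinates, the parameter set is the ball of radius $d^{-1/2}$. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 3.** Suppose $T/d^2\to\infty$ and $d$ grows faster than every power of $\log(KT)$.

1. The online minimax regret is $(c_\infty+o(1))\,C_K\sqrt{dT}$, where
$$c_\infty=\max_{u>0}\Big(u-\sqrt{1+u^2}+\frac{\operatorname{arsinh}u}u\Big)\approx0.494.$$
2. For each fixed $M$, the minimax regret with $M$ batches is
$$(c_M+o(1))\,C_K\sqrt{dT}\Big(\frac T{d^2}\Big)^{\frac1{2(2^M-1)}},\qquad c_M=\varphi^{-\frac52\cdot\frac{2^M-2}{2^M-1}}.$$

Pure-exploitation mixtures attain both values. In Statement 2 they use the grid $t_m^\star=\lfloor d^2\tau_m\rfloor$, where
$$\tau_1=\alpha=c_M(T/d^2)^{\frac{2^{M-1}}{2^M-1}},\qquad\tau_m=\varphi^{5/2}\alpha\sqrt{\tau_{m-1}}.$$

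For example, $c_2\approx0.448$, $c_3\approx0.357$ and $c_4\approx0.325$. These constants multiply a higher power of $T$, so they need not approach $c_\infty$.

**Corollary 2.** In the same regime, for each fixed $\epsilon\in(0,1/2)$, a pure-exploitation mixture comes within a factor $1+\epsilon+o(1)$ of the online minimax regret using
$$\log_2\log(T/d^2)+O(\epsilon^{-1}\log\epsilon^{-1})$$
batches.

Both results are proved in Appendix D.

## 6 Conclusion

Under Assumption 1 and $T\ge d^2$, exploration can save only $\tilde O(\sqrt T)$ regret, whatever is known about the parameter, and this order is attained. The rest of the regret is the cost of passive estimation.

The proofs use Gaussian reward noise and a second-moment matrix common to all actions. We make no claim about the cost of computing posterior means for general priors. The additive term $d$ comes from the passage to white noise, and we do not know whether it is needed when two bandit algorithms are compared directly.

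## Appendix A. Definitions and Auxiliary Results

We use the following standard facts (Vershynin, 2018; Burkholder, 1988).

- A maximum of $K$ variables has $\psi_1$ norm at most $C\log K$ times their largest $\psi_1$ norm. Also, $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$.
- If $\|X\|_{\psi_1}\le\kappa$, then $\log\mathbb E e^{\lambda(X-\mathbb EX)}\le C\kappa^2\lambda^2$ for $|\lambda|\le1/(C\kappa)$. Hence a sum of $n$ martingale differences with conditional $\psi_1$ norm at most $\kappa$ is bounded by $C\kappa(\sqrt{nq}+q)$ with probability at least $1-2e^{-q}$.
- For martingale differences $d_s$ in a Hilbert space and $p\ge2$, we have $\|\sum_sd_s\|_{L_p}\le(p-1)(\sum_s\|d_s\|_{L_p}^2)^{1/2}$.

Following Koolen et al. (2016), for $c>0$ we write $X\trianglelefteq c$ when $\mathbb Ee^{X/c}\le1$. This relation is preserved when $X$ is decreased or replaced by a conditional expectation. It implies $\mathbb P(X>c\ell)\le e^{-\ell}$. By convexity, $X\trianglelefteq c$ and $X'\trianglelefteq c'$ imply $X+X'\trianglelefteq c+c'$.

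**Verification of Assumption 1.** For independent Gaussian contexts, concentration is the Hanson–Wright inequality. For a unit vector $u$,
$$\mathbb E[X_{a(u)}X_{a(u)}^\top]=I+\beta uu^\top,\qquad\beta=K(K-1)\int z\gamma(z)^2\Phi(z)^{K-2}dz\ge0,$$
by integration by parts. If $\vartheta$ is the angle between $u\neq0$ and $\theta$, then
$$V(\theta)-\theta^\top\bar x(u)=C_K\|\theta\|(1-\cos\vartheta)\le2C_K\|\theta-u\|^2/\|\theta\|.$$
Both conditions are immediate for $u=0$. So $\sigma=O(\sqrt{\log K})$.

More generally, suppose concentration holds with constant $\sigma_0\ge1$. Suppose also that $v^\top X_a$ and $v^\top(X_a-X_{a'})$ have densities bounded by $\sigma_0$, for all unit $v$ and $a\ne a'$. Then $|v^\top X_{a(u)}|\ge1/(4K\sigma_0)$ with probability at least $1/2$, which gives diversity.

For the margin, let $q=C\sqrt{\sigma_0\log(KT)}\,\|\theta-u\|$. Outside an event of probability $T^{-2}$, the loss from selecting $a(u)$ is at most $q$. It is then positive only if some $\theta^\top(X_a-X_{a'})$ lies in $(0,q]$, which has probability at most $K^2\sigma_0q/\|\theta\|$. The exceptional event contributes at most $C\sqrt{\sigma_0\log K}/T$. So $\sigma=CK^2\sigma_0^2\log(KT)$ suffices.

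**Lemma 2.** Let $\kappa=C\sigma\log K$ and $D=C\kappa^2(d+\log T)$, so that $D\le Ld$. Every algorithm satisfies the following.

1. Conditionally on $\theta$ and the past, $\big\|\|Bx_s\|\big\|_{\psi_2}\le\sqrt\kappa\,\|B\|_F$ for every matrix $B$.
2. $\|G_s-I\|_F\le\kappa$.
3. Let $P_s,P_s'$ be predictable matrices of norm at most one. For any fixed block of $n$ times, with probability at least $1-T^{-4}$,
$$\Big\|\sum_sP_s(x_sx_s^\top-G_s)P_s'\Big\|\le\max\{\sqrt{Dn},D\}.$$

In particular, $\|\bar x(u)\|\le L$ for all $u$, and $V$ is $L$-Lipschitz.

*Proof.* Taking a maximum over actions gives
$$\|x_s^\top Ax_s-\mathsf{Tr}A\|_{\psi_1}\le C\sigma\log K\,\|A\|_F$$
for every predictable symmetric $A$. The choice $A=B^\top B$ gives Statement 1. The choice $A=G_s-I$ gives Statement 2, because the variable on the left then has conditional mean $\|A\|_F^2$.

For unit $v,v'$, the variables $v^\top P_s(x_sx_s^\top-G_s)P_s'v'$ are martingale differences with conditional $\psi_1$ norm at most $C\kappa$. Apply the tail bound above with $q=C(d+\log T)$, and take a union bound over two $1/4$-nets of size $9^d$. $\square$

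**Lemma 3.** The functions $\theta\mapsto R(\mathsf{Alg},\theta)$ have a common Lipschitz constant. Moreover, let $f$ be Lipschitz on a subset $\Theta$ of the unit ball, and suppose
$$R(\mathsf{PE}(\Pi,\mathcal T),\Pi)\le\int f\,d\Pi$$
for all priors on $\Theta$. Then some pure-exploitation mixture on $\mathcal T$ has regret at most $f(\theta)+1$ for all $\theta\in\Theta$.

*Proof.* Given $\mathcal H_{t-1}$, the regret at time $t$ is $V(\theta)-\theta^\top\mathbb E[x_t\mid\mathcal H_{t-1}]$. This is bounded by $L$ and is $L$-Lipschitz in $\theta$. By Pinsker's inequality, the laws of the history under $\theta$ and $\theta'$ are within $L\sqrt T\|\theta-\theta'\|$ in total variation. This proves the first claim.

It therefore suffices to achieve $f+1/2$ on a fine finite net $\Theta_0\subseteq\Theta$. Consider the convex hull of the vectors
$$\big(R(\mathsf{PE}(\Pi,\mathcal T),\theta)-f(\theta)\big)_{\theta\in\Theta_0}.$$
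Suppose it misses the set $\{v:\max_\theta v_\theta<1/2\}$. A separating hyperplane then gives a prior $\Pi_0$ under which each of these vectors has mean at least $1/2$. Taking $\Pi=\Pi_0$ contradicts the hypothesis. $\square$

## Appendix B. Proof of Proposition 1

Let $k=\lceil3\log_2T\rceil$ and $b=(4k+4)\sqrt D$, so that $b^2\le Ld$. Define
$$t^-=(\sqrt t-b)_+^2,\qquad t^+=\lceil(\sqrt t+b)^2\rceil\ \text{ for }t\ge1,\qquad0^+=0.$$
The integers $t^+$ are strictly increasing. Every summand in Proposition 1 is at most $L$, so we may assume $n\ge b^2$. Then $n^+\le5n$.

We need two preliminary bounds. The first is
$$\sum_{t=0}^n\big(w(t^-)-w(t^+)\big)\le Ld.\tag{3}$$
Indeed, a point $s$ lies in $[t^-,t^+]$ for at most $C(b\sqrt s+b^2)$ integers $t$. The sum is thus at most $C\int_{[0,5n]}(b\sqrt s+b^2)\,|dw(s)|$. Since $V$ is $L$-Lipschitz, $w(s)\le L\min\{1,\sqrt{d/s}\}$. Splitting the integral into dyadic ranges gives (3).

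The second holds in the setting of Lemma 1, with $\nu\le L$ and horizon $2\le n'\le5T$:
$$\sum_{t=0}^{n'}\mathbb E\big[V(\mu_t)-V(\hat\theta_t)\big]\le L\sqrt{n'},\quad\text{and each summand is nonnegative.}\tag{4}$$
By the tower property, the summand equals $\mathbb E[V(\mu_t)-\mu_t^\top\bar x(\hat\theta_t)]$. When $\|\mu_t\|\le1/\sqrt{n'}$, the integrand is at most $L/\sqrt{n'}$. Otherwise, apply the margin condition and then Lemma 1.

### B.1 Simulating an Algorithm from White Noise

We prove Statement 1. Let $o_0$ contain the contexts, the algorithm's seed and auxiliary standard Gaussians $\omega_t$. For $j\ge1$, let $o_j=y_j$ be conditionally independent $\mathcal N(\theta,I)$ vectors.

We simulate round $t$ of the algorithm after $t^+$ steps of this experiment. At step $j=t^+$, the side channel uses $Q_j=(G_t-I)_+$, computed from the first $t-1$ simulated rounds. At all other steps, $Q_j=0$. By Lemma 2, the hypotheses of Lemma 1 hold with $\nu\le L$.

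The simulator keeps a vector $v$ and a matrix $B$, both initially zero. It maintains the invariant that, given $\theta$ and the simulated history, $v\sim\mathcal N(B\theta,B)$. Round $t$ proceeds as follows.

1. Add $\sum_{(t-1)^+<j\le t^+}y_j+Q_{t^+}^{1/2}z_{t^+}$ to $v$. Add $(t^+-(t-1)^+)I+Q_{t^+}$ to $B$.
2. Show the algorithm the next contexts and obtain $x_t$. Halt unless $B\succ x_tx_t^\top$.
3. Return the reward
$$r_t=x_t^\top B^{-1}v+(1-x_t^\top B^{-1}x_t)^{1/2}\,\omega_t.$$
4. Replace $(v,B)$ by $(v-x_tr_t,\ B-x_tx_t^\top)$.

In step 3, conditionally on $\theta$, the simulated history and the current contexts, $r_t\sim\mathcal N(x_t^\top\theta,1)$ and $\operatorname{Cov}(v,r_t)=x_t$. Hence $v-x_tr_t$ is independent of $r_t$, with mean $(B-x_tx_t^\top)\theta$ and covariance $B-x_tx_t^\top$. The invariant is preserved, and the simulated history has the correct law until a halt.

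The matrix tested in step 2 satisfies
$$B-x_tx_t^\top\succeq(t^+-t)I-\sum_{s\le t}(x_sx_s^\top-G_s).$$
Since $t^+-t>\max\{\sqrt{Dt},D\}$, Lemma 2 bounds the probability of a halt by $T^{-3}$.

Now $\mathbb EV(\mathbb E[\theta\mid\mathcal H_t])$ is the expected reward of a greedy decision computed from $\mathcal H_t$. Unless it has halted, the simulator can make that decision after $t^+$ steps. Therefore
$$\mathbb EV(\mathbb E[\theta\mid\mathcal H_t])\le\mathbb EV(\mu_{t^+})+L/T.$$
In this experiment, $\mathbb E[V(\theta)-V(\hat\theta_j)]=w(j)$. It follows that
$$w(t)-\rho_t\le\big(w(t)-w(t^+)\big)+\mathbb E\big[V(\mu_{t^+})-V(\hat\theta_{t^+})\big]+L/T.$$
All three terms are nonnegative. Summing and applying (3) and (4) proves Statement 1.

### B.2 Extracting White Noise from an Algorithm

We prove Statement 2. Now let the main experiment be the algorithm's own history, and set
$$y_s=G_s^{-1}x_sr_s,\qquad Q_s=(I-G_s)_+.$$
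The algorithm never sees the side channel. By Lemma 2 and $G_s\succeq I/\sigma$, the hypotheses of Lemma 1 hold with $\nu\le L$. We claim that
$$\mathbb E\big[V(\theta)-V(\mu_t)\big]\le w(t^-)+L/T.\tag{5}$$
Given (5), we have
$$\rho_t-w(t)\le\mathbb E\big[V(\mu_t)-V(\hat\theta_t)\big]+\big(w(t^-)-w(t)\big)+L/T,$$
and Statement 2 follows from (3) and (4).

If $t\le b^2$, then $t^-=0$ and (5) is Jensen's inequality. Assume $t>b^2$. Split $[t]$ into consecutive blocks $0,\dots,k$ of lengths
$$n_1=\dots=n_k=\lceil\sqrt{Dt}\rceil,\qquad n_0=t-kn_1.$$
Then $n_1\ge4D$ and $n_0\ge t-2k\sqrt{Dt}\ge t/2$.

**A nearly unbiased statistic.** Let $H_s=G_s+Q_s\succeq I$. With sums over block $j$, define
$$S_j=\frac1{n_j}\sum_sH_s^{-1}(x_sr_s+Q_s^{1/2}z_s),\qquad A_j=\frac1{n_j}\sum_sH_s^{-1}(G_s-x_sx_s^\top).$$
Then $S_j=(I-A_j)\theta+N_j$. Here $N_j$ is a sum of increments that are centered Gaussian given the past and the current selected context. Their conditional covariances add up to
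$$\Omega_j=\frac1{n_j^2}\sum_s\big[H_s^{-1}+H_s^{-1}(x_sx_s^\top-G_s)H_s^{-1}\big].$$
Telescoping gives
$$S:=\sum_{j=0}^kA_0\cdots A_{j-1}S_j=\theta-A_0\cdots A_k\theta+\sum_{j=0}^kA_0\cdots A_{j-1}N_j.$$
The matrix multiplying $N_j$ is known before block $j$ begins. So the last sum is again a martingale with conditionally Gaussian increments. Let $\Omega$ be the sum of their conditional covariances.

By Lemma 2, outside an event of probability $L/T^4$, every block satisfies
$$\|A_j\|\le\sqrt{D/n_j},\qquad\|\Omega_j\|\le(1+\sqrt{D/n_j})/n_j.$$
On this good event, $\|A_0\cdots A_k\theta\|\le2^{-k}\le T^{-3}$, and
$$\|\Omega\|\le\frac{1+\sqrt{D/n_0}}{n_0}+\frac D{n_0}\cdot\frac2{n_1}\le\frac{1+4\sqrt{D/t}}{n_0}\le\frac1{t-b\sqrt t}\le\frac1{t^-}.$$

**Making the noise exactly Gaussian.** Stop the martingale just before its accumulated covariance would cease to be bounded by $I/t^-$. Add fresh Gaussian noise with the remaining covariance, and call the result $Z'$. The total conditional covariance is now exactly $I/t^-$. Successive conditioning of the characteristic function shows that $Z'\sim\mathcal N(0,I/t^-)$ given $\theta$.

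Let $S'$ be $S$ plus the same fresh noise. It is a randomized function of $(o_{\le t},z_{\le t})$. On the good event, it lies within $T^{-3}$ of $Y=\theta+Z'$.

**A stable decision rule.** Let $\mathcal X$ be the closed convex hull of the vectors $\bar x(u)$. Its support function is $V$, and its radius is at most $L$. Let $\tilde\theta(y)=\mathbb E[\theta\mid Y=y]$, and let $\chi(y)$ be the projection of $T\tilde\theta(y)$ onto $\mathcal X$.

The Jacobian of $\tilde\theta$ is $t^-\operatorname{Cov}(\theta\mid Y=y)$, so $\chi$ is $T^2$-Lipschitz. Also, $\chi(y)$ maximizes $\tilde\theta(y)^\top x-\|x\|^2/(2T)$ over $\mathcal X$, so $\tilde\theta(y)^\top\chi(y)\ge V(\tilde\theta(y))-L/T$. Consequently,
$$\mathbb EV(\mu_t)\ge\mathbb E\,\theta^\top\chi(S')\ge\mathbb E\,\theta^\top\chi(Y)-L/T\ge\mathbb EV(\tilde\theta(Y))-L/T.$$
This is (5). $\square$

## Appendix C. Proof of Main Lemma

We prove Lemma 1. Let $\mathcal F_s=\sigma(o_{\le s})$ and $\mathcal G_s=\sigma(o_{\le s},z_{\le s})$.

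Conditionally on $(\theta,\mathcal G_{s-1})$, on $\mathcal G_{s-1}$, or on $\mathcal F_{s-1}$, the mean $\bar y_s$ of $y_s$ is respectively $\theta$, $\mu_{s-1}$, or $\hat\theta_{s-1}$. The assumed $\psi_1$ bound survives averaging, so it holds in all three cases. After enlarging $\nu$ by a numerical factor, in each case we have
$$\log\mathbb E\big[e^{v^\top(y_s-\bar y_s)}\mid\cdot\,\big]\le\nu^2\|v\|^2\qquad\text{for }\|v\|\le1/\nu.\tag{6}$$
Hence, for any $c>0$ and vectors $v_s$ predictable in the corresponding filtration with $\|v_s\|\le c/\nu$,
$$\sum_sv_s^\top(y_s-\bar y_s)-\frac{\nu^2}c\sum_s\|v_s\|^2\;\trianglelefteq\;c.\tag{7}$$

Fix $t\le n$. All sums below run over $s=1,\dots,t$. Write $\delta_s=\mu_s-\hat\theta_s$ and $e_s=Q_s^{1/2}(\theta-\mu_{s-1})$, and define
$$\Delta_t=\sum\|\delta_{s-1}\|^2,\qquad J=\sum\|e_s\|^2,\qquad\Lambda=\sum\|\mu_{s-1}\|^2.$$

**Step 1: Bounding $\Delta_t$ by $J$.** Let $\lambda=1/(4\nu^2)$, and set
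$$f_s=\lambda\delta_{s-1}^\top(y_s-\hat\theta_{s-1})-\tfrac\lambda4\|\delta_{s-1}\|^2,$$
$$g_s=\log\frac{\gamma(z_s-Q_s^{1/2}\mu_{s-1})}{\gamma(z_s-Q_s^{1/2}\theta)}=-\zeta_s^\top e_s-\tfrac12\|e_s\|^2.$$
Given $o_0$, the expectation of $\exp\sum(f_s+g_s)$ is the integral over the observations of
$$\Big(\int\prod_sp_s(o_s\mid\theta,o_{<s})\,\Pi(d\theta)\Big)\prod_se^{f_s}\,\gamma(z_s-Q_s^{1/2}\mu_{s-1}).$$
The first factor equals $\prod_s\bar p_s(o_s\mid o_{<s})$, where $\bar p_s$ is the predictive density given $\mathcal F_{s-1}$. For every fixed past, (6) gives $\int e^{f_s}\bar p_s\le1$. Integrating backwards in $s$ yields $\sum(f_s+g_s)\trianglelefteq1$.

By (7) and the Gaussian moment generating function, we also have
$$-\lambda\sum\delta_{s-1}^\top(y_s-\mu_{s-1})-\tfrac\lambda4\Delta_t\trianglelefteq1,\qquad\sum\zeta_s^\top e_s-\tfrac12J\trianglelefteq1.$$
Adding these three relations gives
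$$\frac{\Delta_t}{8\nu^2}-J\trianglelefteq3.\tag{8}$$

**Step 2: Replacing $J$ by an expression linear in $\theta$.** Define
$$N=\sum Q_s(y_s-\mu_{s-1}),\qquad\Gamma=\sum\mu_{s-1}^\top Q_s(y_s-\mu_{s-1}).$$
Writing $\theta-\mu_{s-1}=(y_s-\mu_{s-1})-(y_s-\theta)$ gives the identity
$$J-\theta^\top N+\Gamma=\sum v_s^\top(y_s-\theta),\qquad v_s=-Q_s(\theta-\mu_{s-1}).$$
Here $\|v_s\|\le2\nu$ and $\|v_s\|^2\le\nu\|e_s\|^2$. So (7), with $c=2\nu^3$, gives
$$\tfrac12J-\theta^\top N+\Gamma\trianglelefteq2\nu^3.$$
Add twice this relation to (8), which eliminates $J$. The quantities $\Delta_t,N,\Gamma$ are $\mathcal G_t$-measurable, so conditioning on $\mathcal G_t$ replaces $\theta$ by $\mu_t$:
$$\frac{\Delta_t}{8\nu^2}-2\mu_t^\top N+2\Gamma\trianglelefteq7\nu^3.\tag{9}$$

**Step 3: Bounding $\Lambda$ by the current posterior mean.** Let $U=\sum\mu_{s-1}$. Then
$$\Lambda-\theta^\top U=\sum\mu_{s-1}^\top(y_s-\theta)-\sum\mu_{s-1}^\top(y_s-\mu_{s-1}).$$
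Applying (7) to each term with $c=4\nu^2$ gives $\frac12\Lambda-\theta^\top U\trianglelefteq8\nu^2$. Condition on $\mathcal G_t$, and use
$$\mu_t^\top U\le\|\mu_t\|\sqrt{n\Lambda}\le\tfrac14\Lambda+n\|\mu_t\|^2.$$
We obtain
$$\tfrac14\Lambda-n\|\mu_t\|^2\trianglelefteq8\nu^2.\tag{10}$$

**Step 4: A bound along the sample path.** Let $\ell=4\log n$. The increments of the martingale $N$ have $L_p$ norm at most $Cp\nu^2$, because $\|Q_s\|_F\le\nu$. Burkholder's inequality with $p=\ell$ and Markov's inequality give
$$\|N\|\le C\nu^2\ell^2\sqrt n$$
with probability at least $1-e^{-\ell}$.

Next apply (7) with $v_s=-Q_s\mu_{s-1}$ and $c=j\nu^2$. With probability at least $1-ne^{-\ell}$,
$$-\Gamma\le\nu^2(\Lambda/j+j\ell)\qquad\text{for all }j\in[n].$$
Since $\Lambda\le n$, we may take $j=\max\{1,\lceil\sqrt\Lambda\rceil\}$. This gives $-\Gamma\le2\nu^2\ell(\sqrt\Lambda+1)$.

Combine these two bounds with the tail bounds implied by (9) and (10). With probability at least $1-(n+3)e^{-\ell}\ge1-1/n$,
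$$4+\Delta_t\le C\nu^5\ell^2\sqrt n\,\big(\|\mu_t\|+n^{-1/2}\big).\tag{11}$$

**Step 5: Summing over time.** When (11) holds,
$$\frac{\|\delta_t\|^2}{\|\mu_t\|+n^{-1/2}}\le C\nu^5\ell^2\sqrt n\;\frac{\Delta_{t+1}-\Delta_t}{4+\Delta_t}.$$
The increments of $\Delta_t$ are at most $4$, so on every sample path
$$\sum_{t=0}^n\frac{\Delta_{t+1}-\Delta_t}{4+\Delta_t}\le2\log\frac{4+\Delta_{n+1}}4\le2\log(n+2).$$
When (11) fails, the summand in Lemma 1 is at most $4\sqrt n$. These failures contribute at most $4\sqrt n\,(n+1)/n$ in expectation. $\square$

## Appendix D. Proofs of Theorem 3 and Corollary 2

Here $V(\theta)=C_K\|\theta\|$ and $\|\theta\|\le d^{-1/2}$. By hypothesis, $L$ is smaller than every positive power of $d$.

**The passive problem.** Define
$$h(u)=u-\frac{u^2}{\sqrt{1+u^2}},\qquad q(r,t)=\sqrt{d/t}\;h\big(r\sqrt{t/d}\big),\qquad q(r,0)=r.$$
We have $h(u)\le\min\{u,1/u\}$. Differentiation shows that the maximum of $h$ is $h_\star=\varphi^{-5/2}$, attained at $u=\varphi^{-1/2}$. Also, $q(r,t)$ is nonincreasing in $t$, while $t\,q(r,t)$ is nondecreasing.

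Let $\|\theta\|=r$. Form the pair consisting of the component of $Y_t$ along $\theta$ and the norm of its orthogonal component. Its expected distance from $(r,\sqrt{d/t})$ is at most $C/\sqrt t$. Using
$$\Big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Big\|\le\frac{2\|v-v'\|}{\|v'\|},$$
we find that acting greedily along $Y_t$ has regret within $L/\sqrt t$ of $C_Kq(r,t)$. Hence every prior satisfies
$$w_\Pi(t)\le C_K\,\mathbb E\,q(\|\theta\|,t)+L/\sqrt t.\tag{12}$$
Under the uniform prior $\Pi_r$ on the sphere of radius $r$, the posterior mean is a positive multiple of $Y_t$. Therefore
$$w_{\Pi_r}(t)\ge C_Kq(r,t)-L/\sqrt t.\tag{13}$$

**Statement 1.** With $u=r\sqrt{T/d}$, direct integration gives
$$\int_0^Tq(r,t)\,dt=\sqrt{dT}\Big(u-\sqrt{1+u^2}+\frac{\operatorname{arsinh}u}u\Big).$$
The corresponding sum differs from the integral by at most one. The allowed range $u\le\sqrt T/d$ eventually contains the maximizer. Now apply (12), (13) and Corollary 1.

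**Statement 2.** Let $t\ge d^2$ and $\eta=d^{-1/4}$. Average Proposition 1 over $[(1-\eta)t,t]$ or $[t,(1+\eta)t]$, as in the proof of Theorem 2. Changing $t$ by a factor $1\pm\eta$ changes $q(r,t)$ by at most $\eta\sqrt{d/t}$. We obtain, for pure exploitation under any prior,
$$\rho_t\le C_K\,\mathbb E\,q(\|\theta\|,t)+Ld^{1/4}/\sqrt t.\tag{14}$$
For any algorithm under $\Pi_r$, and $t\le T/2$, we obtain
$$\rho_t\ge C_Kq(r,t)-Ld^{1/4}/\sqrt t.\tag{15}$$

Solving the recursion for $\tau_m$ gives $t_M^\star=T$. It also shows that $\tau_1$ and all ratios $\tau_m/\tau_{m-1}$ tend to infinity. The claimed regret is $(1+o(1))C_Kd^{3/2}\alpha$.

By (1) and (14), the Bayes regret of pure exploitation on this grid, under any prior, is at most
$$C_Kd^{3/2}\alpha\Big(o(1)+\sup_{0\le s\le1}\Big[s+\sum_{m=1}^{M-1}\frac{h(s\sqrt{\tau_m})}{h_\star}\Big]\Big).$$
Each term in the bracket is at most one. The scales $1,\tau_1,\dots,\tau_{M-1}$ separate and $h(u)\le\min\{u,1/u\}$. So, uniformly in $s$, all but at most one term are $o(1)$. Lemma 3 gives the upper bound.

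For the lower bound, consider any grid, and let $m$ be the first index with $t_m\ge t_m^\star$. If $m=1$, use $\Pi_r$ with $r=d^{-1/2}$. The first batch then costs at least $C_Kt_1^\star/\sqrt d$, as required.

If $m\ge2$, then $t_{m-1}<t_{m-1}^\star$. The units in $(t_{m-1}^\star,t_m^\star]$ are therefore decided using at most $t_{m-1}^\star$ rewards. Use $\Pi_r$ with $r=(d/(\varphi t_{m-1}^\star))^{1/2}\le d^{-1/2}$. By (15), these units cost at least
$$(1-o(1))\,t_m^\star\,C_Kh_\star\sqrt{d/t_{m-1}^\star}=(1-o(1))\,C_Kd^{3/2}\alpha.\qquad\square$$

**Corollary 2.** Put $\alpha'=\epsilon\sqrt T/d$. In units of $d^2$, start with $\tau_1=\alpha'$ and set $\tau_m=\alpha'\sqrt{\tau_{m-1}}$ until $\tau_m\ge\alpha'^2/4$. This takes at most $\log_2\log(T/d^2)+O(1)$ batches. Successive endpoints grow by a factor of at least two, so $\sum_mh(s\sqrt{\tau_m})\le C$ for every $s$. By (14), these batches cost $O(\epsilon C_K\sqrt{dT})$.

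Continue with ratio $1+\epsilon$, which reaches $T$ in $O(\epsilon^{-1}\log\epsilon^{-1})$ further batches. Since $t\,q(r,t)$ is nondecreasing, these batches cost at most
$$(1+\epsilon)\,C_K\sup_r\int_0^Tq(r,t)\,dt+o(C_K\sqrt{dT}).$$
Apply Lemma 3 and rescale $\epsilon$ by a numerical constant. $\square$
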